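# Approximation Error of PDE Solutions with tanh Neural Networks: Every Nondegenerate Equation Saves One Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximation guarantees for *Physics-Informed Neural Networks* (PINNs) usually treat the solution as an arbitrary function with $m$ derivatives in $d$ variables. This limits a network with $W$ weights to the rate $W^{-m/d}$. We prove that the equation itself removes one dimension. For every smooth nonlinear system with as many equations as unknowns and a nondegenerate linearization, `tanh` networks of bounded depth approximate every $C^m$ solution, and make its residual small, at the rate $W^{-(m-m_0)/(d-1)}$, with $m_0$ independent of $m$. No ellipticity, hyperbolicity, analyticity or well-posedness is assumed, and the denominator $d-1$ is optimal. For the Navier-Stokes equations, up to a fixed loss of derivatives and uniformly in the viscosity, the whole flow costs no more weights than its initial datum.

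**Keywords:** Approximation error · Physics-informed neural network · Nonlinear PDE · Wave packets · `tanh` activation function.

## 1 Introduction

A physics-informed neural network (PINN) [22] is trained to make the residual of a partial differential equation (PDE) small. A basic question is how large the network must be for a small residual to be possible at all.

The standard answer has two steps. One shows that the solution has $m$ derivatives in its $d$ variables, time included. One then applies an approximation theorem for arbitrary functions of that regularity. For `tanh` networks, such a theorem was proved in [6], applied to the Navier-Stokes equations in [5], and sharpened by Girault et al. [10], whose paper is our starting point; see [7] for a survey. These networks are windowed sums of local polynomials, and their error with $W$ weights is governed by the exponent $m/d$. Dense networks of constant depth reach the same exponent [18]. It cannot be improved on a Sobolev ball when each weight has $O(\ln W)$ bits [12]. The faster rates of [25] use much more depth and precision.

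The second step forgets that the function solves an equation. For particular equations this is known to be wasteful. Local polynomials can be replaced by local solutions for the Laplace and Helmholtz equations [20]. Networks can follow the characteristics of linear transport equations [4,17], represent certain hyperbolic waves with low rank [2], and share weights across the iterations of a parabolic solver [24]. Each argument relies on the structure of its equation.

For general systems, the classical theory of formal and analytic solutions says that a solution depends on functions of at most $d-1$ variables (see [16]). This count gives no bound at finite regularity, where Cauchy data may determine a solution unstably or not at all. It also gives no way to evaluate a solution with few operations. We show that it nevertheless predicts the size of the network. Our contributions are the following.

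1. We prove an **approximation bound in dimension $d-1$ for every nondegenerate nonlinear system**, whatever its type. To our knowledge, no improvement of the exponent $m/d$ was available in this generality.
2. We construct **windows adapted to an arbitrary differential operator**. Each is a short composition of maps from a finite list, so a very small network computes it.
3. We determine the **size of a Navier-Stokes PINN**, up to a fixed loss of derivatives. For three-dimensional flows with data in $W^{r,2}$, the exponent is $r/3-O(1)$, whereas [5,10] give less than $r/8$.

The proof borrows several ideas. Gluing local approximations with windows is the scheme of [6,10,20]. Linearizing around a smooth part of the solution goes back to Bony [1], and eliminating unknowns from linear systems to Ore [21]. Wave packets are classical [3]. Counting approximate solutions by distorted boxes in phase space is the uncertainty principle of Fefferman and Phong [9]; see [13] for a recent count for the $\bar\partial$ operator. The main new step is a recursion on such boxes that needs no assumption on the characteristic set and produces cheaply computable functions.

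Sec. 2 fixes the setting, and sec. 3 gives the main bound and its consequences. Sec. 4 builds the windows. Sec. 5 uses them to decompose solutions and turns the pieces into networks.

## 2 Preliminary Background and Notations

### 2.1 PINNs and Nondegenerate Systems

Let $d\ge2$, $K\ge1$ and $\Omega=[0,1]^d$. Write $j^Ku=(\partial^\alpha u)_{|\alpha|\le K}$. We consider $n$ equations for $n$ real unknowns,
$$F(x,j^Ku(x))=0,\qquad x\in\Omega, \tag{1}$$
where $F$ is $C^\infty$ in all its arguments. The residual of a network $\hat u$ is $F(x,j^K\hat u)$.

Our only structural assumption is that the linearized equations, together with finitely many of their derivatives, are independent. Let $\ell\ge0$ be the least integer such that
$$n\binom{\ell+d}{d}>(n-1)\binom{K+\ell+d}{d},\qquad\text{and put } k=K+\ell. \tag{2}$$
Let $\mathcal L_uw=\frac{d}{d\epsilon}F(x,j^K(u+\epsilon w))|_{\epsilon=0}$. Differentiating up to $\ell$ times gives
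$$j^\ell(\mathcal L_uw)(x)=\mathbf M_u(x)\,j^kw(x),$$
where the matrix $\mathbf M_u(x)$ is a smooth function of $x$ and $j^ku(x)$.

**Definition 1 (Nondegenerate Solutions).** *For $m\ge k$ and $\Gamma\ge1$, let $\mathcal S_m(F,\Gamma)$ be the set of solutions $u\in C^m(\Omega;\mathbb R^n)$ of (1) such that $\|u\|_{C^m}\le\Gamma$ and $|\mathbf q\mathbf M_u(x)|\ge|\mathbf q|/\Gamma$ for all $x\in\Omega$ and all real row vectors $\mathbf q$.*

The second condition is a quantitative way of saying that $\mathbf M_u(x)$ is onto. For $n=1$ we have $\ell=0$, and it only asks that the gradient of $F$ with respect to $j^Ku$ does not vanish. For systems, $\mathbf M_u(x)$ is onto whenever the linearization at a Taylor polynomial of $u$ can be solved in formal power series for every right-hand side. By recursion on the powers of one variable, this holds for:

- every system with a noncharacteristic direction at each point;
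- every system $\partial_t^ju=G$ in which $G$ involves fewer than $j$ time derivatives and any number of space derivatives.

This includes elliptic systems, compressible fluids, dispersive equations and ill-posed evolutions. Incompressible fluids are treated in sec. 3.3.

### 2.2 Notations

- $\mathcal N_L(W)$: feedforward `tanh` networks with an affine output layer, at most $L$ hidden layers, and at most $W$ nonzero weights and biases, each of modulus at most $W^L$.
- $\|\cdot\|_{C^q}$: the $W^{q,\infty}$ norm; $\|\cdot\|_{L^2}$ and $\langle\cdot,\cdot\rangle$: the norm and inner product of $L^2$.
- $B_r\subset\mathbb R^d$ and $\mathbb B_r\subset\mathbb C^d$: closed balls of radius $r$ centered at $0$.
- $D=-i\nabla$, and $\psi(D)$: the Fourier multiplier with symbol $\psi$.
- $N$: a large power of two; $\eta\in(0,1/4)$: a fixed small exponent.

The constants $c,C>0$ may depend on $d,n,K,m,\Gamma,\eta$ and on local bounds for the derivatives of $F$, but never on $u$ or $N$. Inequalities are meant for $N$ large. A quantity is *negligible* if it is $O(N^{-A})$ for every $A$.

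We use the following interpolation inequality, valid on $\mathbb R^d$ for $|\alpha|<q$ and $\lambda>0$:
$$\|\partial^\alpha g\|_\infty\le C_q\Big(\lambda^{|\alpha|+d/2}\|g\|_{L^2}+\lambda^{|\alpha|-q}\max_{|\beta|=q}\|\partial^\beta g\|_\infty\Big). \tag{3}$$
It follows from Taylor's formula on balls of radius $1/\lambda$ and the equivalence of norms on polynomials of degree less than $q$.

## 3 Approximation Bound for Solutions of PDEs

### 3.1 General Bound for `tanh` Networks

**Theorem 1.** *Let $m_0=4d+6k+3$ and $m>m_0$. There are $C$ and $L$ such that, for every $u\in\mathcal S_m(F,\Gamma)$ and every $W\ge1$, some $\hat u\in\mathcal N_L(W)$ satisfies*
$$\|u-\hat u\|_{W^{K,\infty}(\Omega)}+\|F(\cdot,j^K\hat u)\|_{L^\infty(\Omega)}\le C\,W^{-\frac{m-m_0}{d-1}}. \tag{4}$$
*The same $C$ and $L$ serve for all $F$ in a bounded subset of $C^\infty$.*

In the terms of [10], the accuracy $\delta^{m-m_0}$ costs $\delta^{-(d-1)}$ weights instead of $\delta^{-d}$. Once $m>dm_0$, the bound is polynomially better than any bound valid for $\mathcal N_L(W)$ on the whole ball of $C^m$. No boundary condition is imposed. By Sobolev embedding, the theorem also covers $W^{m,2}$ solutions, with $m_0+d$ in place of $m_0$.

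The proof uses three results established later. Lem. 7 (appendix A) reduces (1) locally to scalar linear equations. Thm. 3 decomposes their approximate solutions into few wave packets. Lem. 5, together with lem. 6, turns each packet into a network.

*Proof.* Put $\eta=1/((d+6)m)$. Extend $u$ to a function supported in $[-1,2]^d$ with bounded $C^m$ norm. We treat each component $u_i$ separately.

Let $\psi_0$ be real, smooth, equal to $1$ on $B_4$ and supported in $B_5$. Then $\psi_0(\xi/2)-\psi_0(\xi)$ is a finite sum of real smooth functions $\psi_*(\xi-\xi_*)$, with $|\xi_*|\ge3$ and $\psi_*$ supported in $B_{1/2}$. Let $M_0$ be the first power of two above $N^{1/2+\eta}$. With $M$ running over powers of two,
$$u_i=\psi_0(D/M_0)u_i+\sum_{M_0\le M<N}\ \sum_*\psi_*(D/M-\xi_*)u_i+O(N^{K-m})\quad\text{in }C^K. \tag{5}$$

Multiply the first term by a fixed cutoff equal to $1$ on $\Omega$, and expand it in a Fourier series on $[-\pi,\pi]^d$. The frequencies above $6M_0$ make a negligible contribution. There remain $O(N^{d/2+d\eta})$ plane waves, and $d/2\le d-1$.

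Now fix one of the other terms. By lem. 7, on $\Omega$ it is the sum of $O(N^d)$ pieces
$$\chi_\mu\,\psi_*(D/R_\mu-\xi_*)w_\mu,\qquad w_\mu(y)=u_i(x_\mu+\rho_\mu y),\quad R_\mu=M\rho_\mu,$$
evaluated at $y=(x-x_\mu)/\rho_\mu$. Here $\rho_\mu\ge1/N$ and $\sum_\mu R_\mu^{d-1}\le CNM^{d-2}\ln N$. Thm. 3 applies to each piece with $J=m-k$. The total number of packets is at most
$$C\sum_M NM^{d-2}(\ln N)\,N^{(d+3)\eta}\le N^{d-1+(d+4)\eta}.$$
There are at most $N^{d+1}$ pieces in all. Each has error $CN^{3d+4k+1-J}$, and returning to the variable $x$ costs a factor at most $N^K$. The total error in $C^K(\Omega)$ is therefore $O(N^{4d+6k+2-m})$.

By lem. 5 and 6, each packet or plane wave is approximated to any prescribed negative power of $N$ by a network of fixed depth with $N^\eta$ parameters of modulus at most $N^C$. Put these networks in parallel and take the real part of the linear combination. For all components together, this uses at most $N^{d-1+1/m}$ parameters and has error $O(N^{m_0-1-m})$.

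Choose $N$ maximal with $N^{d-1+1/m}\le W$. Since
$$\frac{m-m_0+1}{d-1+1/m}\ge\frac{m-m_0}{d-1},$$
the first term of (4) is bounded as claimed. So is the second, because $F$ is locally Lipschitz. Bounded values of $W$ are covered by $\hat u=0$. □

*Remark 1.* The value of $m_0$ is not optimized. The depth does not depend on $W$, but it depends on $m$ and exceeds the two hidden layers of [10]. Both $C$ and $L$ come from a compactness argument and are not explicit.

### 3.2 Optimality of the Bound

The $\epsilon$-entropy of a set of functions is the logarithm of the least number of $L^\infty$ balls of radius $\epsilon$ that cover it. A network in $\mathcal N_L(W)$ has at most $W$ useful neurons, so there are $W^{O(W)}$ sparsity patterns. For each pattern, the output is $W^{O(1)}$-Lipschitz in the parameters. Rounding the parameters shows that, for $W\ge2$ and $\epsilon\le1/2$,
$$\text{the $\epsilon$-entropy of }\mathcal N_L(W)\text{ is at most }C_L\,W\ln(W/\epsilon). \tag{6}$$

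**Corollary 1.** *For $m>m_0$, the $\epsilon$-entropy of $\mathcal S_m(F,\Gamma)$ is $O(\epsilon^{-(d-1)/(m-m_0)}\ln(1/\epsilon))$. For the equation $\partial_du=0$ and any fixed $L$, the worst-case error of $\mathcal N_L(W)$ on $\mathcal S_m(F,1)$ is at least $c(W\ln W)^{-m/(d-1)}$.*

*Proof.* The first claim follows from (4) and (6). In the second, $\mathcal S_m(F,1)$ is the unit ball of $C^m([0,1]^{d-1})$. Its entropy is of order $\epsilon^{-(d-1)/m}$ [15], and we compare this with (6). □

*Remark 2.* A fixed linear space cannot replace the network, by the usual travelling wave argument (cf. [11]). For $d\ge3$, take $h\in\mathbb Z^{d-1}$ with entries in $[H,2H]$, an integer $|j|\le H$, and a unit vector $a\perp h$. The fields
$$jh/|h|^2+H^{-m}a\cos(2\pi(h\cdot x-jt))$$
solve the Euler equations and are bounded in $C^m$. Their oscillating parts form an orthogonal family of cardinality comparable to $H^d$. Every space of dimension $W$ therefore has worst-case error at least $cW^{-m/d}$.

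*Remark 3.* Nondegeneracy cannot be replaced by the condition $F\not\equiv0$. Rubel's equation [23] is a nonzero polynomial relation between $y',\dots,y''''$. It holds whenever $y'$ is a sum of disjointly supported rescaled copies of $e^{-1/(1-t^2)}$. Read as an equation in $x_1$ for $u=y'$, it is solved by all sums of disjoint tensor products of these bumps. Those bounded in $C^m$ have entropy of order $\epsilon^{-d/m}$.

### 3.3 Impact on PINNs: the Navier-Stokes Equations

Let $d\ge3$ and consider, on $\mathbb T^{d-1}\times[0,T]$,
$$\partial_tu+(u\cdot\nabla)u+\nabla p-\nu\Delta u=0,\qquad\nabla\cdot u=0,\qquad u(0)=u_0. \tag{7}$$
For a network $(\hat u,\hat p)$, let $\mathcal E(\hat u,\hat p)$ be the sum of the $L^2$ norms of the three residuals in (7) and of the jumps of $\hat u,\nabla\hat u,\hat p$ between opposite faces of the periodic cell. Call $u_0$ *admissible* if $\nabla\cdot u_0=0$ and $\|u_0\|_{W^{r,2}}\le1$.

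**Theorem 2.** *There is $r_0=r_0(d)$ with the following property. For each integer $r>r_0$ there are $T,L,C>0$ such that, for all $\nu\in[0,1]$ and $W\ge2$,*
$$C^{-1}(W\ln W)^{-\frac r{d-1}}\le\sup_{u_0\text{ admissible}}\ \inf_{(\hat u,\hat p)\in\mathcal N_L(W)}\mathcal E(\hat u,\hat p)\le C\,W^{-\frac{r-r_0}{d-1}}.$$
*The lower bound holds for every fixed $L$, with a constant depending on $L$.*

For comparison, [10, thm. 2] uses about $\delta^{-d}$ neurons for a residual of order $\delta^{m-2}\ln^2(1/\delta)$, under the condition $r>d/2+2m$. Its exponent is thus less than $r/(2d)$. Thm. 1 replaces $d$ by $d-1$, and using $\sqrt t$ as the time variable removes the factor $2$. The proof is in appendix B.

## 4 Windows Adapted to a Differential Operator

The windows of [6,10] localize in position. Ours localize in position and frequency, and they may be curved. After a change of variables and a modulation, an equation at frequency $R$ becomes, inside such a window, an equation of the same order at a lower frequency $\sigma R$.

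### 4.1 Cells

**Definition 2 (Cell).** *A cell is a triple $\mathfrak c=(\Phi,\varphi,\sigma)$ such that:*

- *$0<\sigma\le1/2$;*
- *$\Phi$ and $\varphi$ are holomorphic near $\mathbb B_4$, take values in $\mathbb C^d$ and $\mathbb C$, and are real at real points;*
- *$\Phi$ is injective and its Jacobian matrix $\Phi'$ is invertible;*
- *the following map sends $\mathbb B_4\times\mathbb B_4$ into $\mathbb B_2\times\mathbb B_2$:*
$$\kappa_{\mathfrak c}(y,\zeta)=\big(\Phi(y),\ \Phi'(y)^{-T}(\nabla\varphi(y)+\sigma\zeta)\big).$$

*Its core is the image under $\kappa_{\mathfrak c}$ of the interior of $B_1\times B_1$. This is an open subset of $\mathbb R^{2d}$.*

The product $\mathfrak c_1\mathfrak c_2=(\Phi_1\circ\Phi_2,\ \varphi_1\circ\Phi_2+\sigma_1\varphi_2,\ \sigma_1\sigma_2)$ is again a cell, because $\kappa_{\mathfrak c_1\mathfrak c_2}=\kappa_{\mathfrak c_1}\circ\kappa_{\mathfrak c_2}$. We also allow the empty product $(\mathrm{id},0,1)$.

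Put $\Xi=\Phi'^{-T}\nabla\varphi$, and let $\omega$ be the holomorphic function equal to $\frac12\ln|\det\Phi'|$ at real points. Every cell, and the empty product, satisfies
$$\|\sigma\Phi'^{-1}\|\le1,\quad|\Xi|\le2,\quad\|\Phi'\|\le2\ \text{ on }\mathbb B_3,\qquad|\nabla\omega|\le C_d\ln(2/\sigma)\ \text{ on }\mathbb B_2. \tag{8}$$
The first two bounds come from the definition, and the third is Cauchy's estimate. They imply $|\operatorname{Re}\omega|\le C_d\ln(2/\sigma)$ on $\mathbb B_3$. The gradient estimate for harmonic functions then gives the last one. In particular, (8) does not deteriorate under products.

For $R\ge1$, define an isometry $U=U_{\mathfrak c,R}:L^2(B_4)\to L^2(\mathbb R^d)$ by
$$(Uf)(\Phi(y))=e^{iR\varphi(y)-\omega(y)}f(y),\qquad Uf=0\text{ outside }\Phi(B_4).$$
Then $U_{\mathfrak c_1\mathfrak c_2,R}=U_{\mathfrak c_1,R}U_{\mathfrak c_2,\sigma_1R}$, and the chain rule gives
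$$U^*\,\frac DR\,U=\Xi+\sigma\Phi'^{-T}\,\frac{D+i\nabla\omega}{\sigma R}. \tag{9}$$

A *symbol* is a function $p(x,\xi)=\sum_{|\alpha|\le k}a_\alpha(x)\xi^\alpha$ whose coefficients are holomorphic near $\mathbb B_4$. We write
$$p(x,D/R)=\sum_\alpha a_\alpha(x)(D/R)^\alpha,\qquad\|p\|_r=\sup_{\mathbb B_r\times\mathbb B_r}|p|.$$
By (9), $U^*p(x,D/R)U=p_{\mathfrak c}(y,D/(\sigma R))$ for a symbol $p_{\mathfrak c}$, which also depends on $R$. For a fixed cell, $p_{\mathfrak c}=p\circ\kappa_{\mathfrak c}+O(\|p\|_2/R)$, so
$$\|p_{\mathfrak c}\|_4\le(1+C_{\mathfrak c}/R)\,\|p\|_2. \tag{10}$$
The next lemma gives a lower bound that is uniform over all cells.

**Lemma 1.** *If $\max_\alpha|a_\alpha(x)|\ge1$ on $B_2$ and $\sigma R\ge1$, then $\|p_{\mathfrak c}\|_4\ge c\,\sigma^k$, with $c=c(d,k)$.*

*Proof.* Let $x_0=\Phi(0)$, choose $\alpha$ with $|a_\alpha(x_0)|\ge1$, and put $f(x)=(R(x-x_0))^\alpha$. Then $|p(x,D/R)f(x_0)|\ge1$. Hence $g=e^{-iR\varphi+\omega-\omega(0)}f\circ\Phi$ satisfies $|p_{\mathfrak c}(y,D/(\sigma R))g(0)|\ge1$.

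By (8), $|g|\le C$ on $\mathbb B_{1/R}$. Cauchy's estimates give $|(D/(\sigma R))^\beta g(0)|\le C\sigma^{-k}$ for $|\beta|\le k$. So some coefficient of $p_{\mathfrak c}$ has modulus at least $c\sigma^k$ at $0$. □

### 4.2 Covering the Characteristic Set

From now on, $s=d-1+\eta$ and $\gamma=\eta/(2k)$.

For $x_0,\xi_0\in B_1$ and $\rho\le1/5$, the *flat cell* $\Phi=x_0+\rho y$, $\varphi=\xi_0\cdot\Phi$, $\sigma=\rho/5$ has $\kappa_{\mathfrak c}(y,\zeta)=(x_0+\rho y,\xi_0+\zeta/5)$. Thus $C_d$ flat cores cover $\{|x-x_0|<\rho\}\times B_1$.

**Lemma 2.** *Let $p\not\equiv0$ be holomorphic in the interior of $\mathbb B_4\times\mathbb B_4$. Its zeros in $B_1\times B_1$ are covered by the cores of finitely many cells with $\sum\sigma_j^s\le1/2$.*

*Proof.* Call a subset of $B_1\times B_1$ *null* if it can be covered by countably many cores with $\sum\sigma_j^s$ arbitrarily small. A countable union of null sets is null. Since cores are open and the zero set is compact, it suffices to prove that the zero set is null.

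The function $p$ vanishes to finite order at each zero. So each zero lies on one of the countably many analytic hypersurfaces $H=\{g=0,\nabla g\ne0\}$, where $g$ is the real or imaginary part of a derivative of $p$. We show that $H\cap(B_1\times B_1)$ is null.

*Points where $\nabla_\xi g=0$.* At these points the projection $H\to\mathbb R^d_x$ has rank $d-1$. A $C^\infty$ map sends the set where its rank is at most $d-1$ onto a set of Hausdorff dimension at most $d-1$ [8, thm. 3.4.3]. The projection of these points is therefore covered by balls, centered in $B_1$, with $\sum\rho_j^s$ arbitrarily small. The flat cells above these balls show that these points form a null set.

*Points where $\nabla_\xi g\ne0$.* It suffices to find a null neighborhood, in $H\cap(B_1\times B_1)$, of each such point $(x^0,\xi^0)$. After relabelling the coordinates, $H$ is locally given by $\xi_1=\lambda(x,\xi')$. The method of characteristics provides an analytic function $S(x,\theta)$, defined near $(x^0,\xi^{0\prime})$, with
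$$\partial_1S=\lambda(x,\nabla_{x'}S),\qquad S=x'\cdot\theta\ \text{ on }\{x_1=x_1^0\}.$$
At the base point, $\nabla_{x'}\nabla_\theta S$ is the identity. Hence $(x,\theta)\mapsto(x,\nabla_xS)$ parametrizes $H$ locally. Moreover, the equations $t=x_1$ and $z=\nabla_\theta S(x,\theta)$ can be solved as $x=X(t,z,\theta)$. So $(t,z,\theta)$ are local coordinates on $H$.

Fix a small $\tau>0$. For $(z_0,\theta_0)$ near its base value and $\sigma$ small, set
$$\Phi(y)=X(x_1^0+\tau y_1,\ z_0+\sqrt\sigma\,y',\ \theta_0),\qquad\varphi(y)=S(\Phi(y),\theta_0).$$
With $x=\Phi(y)$, the second component of $\kappa_{\mathfrak c}(y,\zeta)$ is
$$\nabla_xS(x,\theta_0)+\sqrt\sigma\,(\zeta'\cdot\nabla_\theta)\nabla_xS(x,\theta_0)+\sigma\tau^{-1}\zeta_1e_1. \tag{11}$$
The image of $\mathbb B_4\times\mathbb B_4$ stays close to $(x^0,\xi^0)$, so this is a cell.

Consider a point of $H$ with $|t-x_1^0|\le\tau/2$ and $|z-z_0|+|\theta-\theta_0|\le\epsilon\sqrt\sigma$. Its position is $x=\Phi(y)$ with $|y_1|\le1/2$ and $y'=O(\epsilon)$. Its frequency is
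$$\nabla_xS(x,\theta_0)+((\theta-\theta_0)\cdot\nabla_\theta)\nabla_xS(x,\theta_0)+O(\epsilon^2\sigma).$$
The vectors $e_1$ and $\partial_{\theta_j}\nabla_xS$ form a uniformly conditioned basis, so this frequency equals (11) for some $\zeta=O(\epsilon)$. For a small fixed $\epsilon$, the point lies in the core.

Let $(z_0,\theta_0)$ run over a grid of mesh comparable to $\epsilon\sqrt\sigma$ in $\mathbb R^{2d-2}$. This covers a fixed neighborhood in $H$ by $O(\sigma^{-(d-1)})$ cores. Finally, $\sigma^{s-(d-1)}\to0$ as $\sigma\to0$. □

**Lemma 3.** *There is a finite list of rules, depending only on $d,k,\eta$, with the following properties. Each rule consists of finitely many cells $\mathfrak c_j$ and an open set $E\subset B_2\times B_2$, such that $E$ and the cores cover $B_1\times B_1$. For every nonzero symbol $p$, some rule satisfies, for all $R\ge C$,*
$$|p|\ge c\|p\|_4\ \text{ on }E,\qquad\sum_j\sigma_j^s\|p_{\mathfrak c_j}\|_4^\gamma\le\|p\|_4^\gamma. \tag{12}$$

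*Proof.* Normalize $\|p\|_4=1$. Once the finite list is chosen, (10) gives $\|p_{\mathfrak c_j}\|_4\le2\|p\|_2$ for all its cells and all large $R$.

The first rule has $E=\emptyset$ and consists of $C'_d$ flat cells covering $B_1\times B_1$. Fix $\vartheta>0$ with $C'_d(2\vartheta)^\gamma\le1$. This rule works whenever $\|p\|_2\le\vartheta$.

By Montel's theorem, the remaining symbols have compact closure for the norm $\|\cdot\|_2$. Each $p_0$ in this closure is nonzero and holomorphic in the interior of $\mathbb B_4\times\mathbb B_4$. Cover its zeros by lem. 2. The uncovered part of $B_1\times B_1$ is compact, so it has an open neighborhood $E$ on which $|p_0|\ge2c_0$ for some $c_0>0$. This rule works whenever $\|p-p_0\|_2<c_0$, since $2^\gamma\sum\sigma_j^s\le1$. Finitely many such neighborhoods cover the closure. □

Given a symbol $p$ and $1\le R\le N$, we now build a tree whose nodes are words in the cells of the list. A word is identified with its product $\mathfrak c$, and we put $R_{\mathfrak c}=\sigma_{\mathfrak c}R$. The root is the empty word. A node is *terminal* if $R_{\mathfrak c}\le N^\eta$. Otherwise it is *active*, and its children are the words $\mathfrak c\mathfrak c_j$ given by a rule for $p_{\mathfrak c}$. Since the list is finite, every node has $R_{\mathfrak c}\ge1$. In particular, the height is at most $\log_2N$.

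**Lemma 4.** *If $\max_\alpha|a_\alpha|\ge c$ on $B_2$ and $\|p\|_4\le CN^k$, then every node has $\|p_{\mathfrak c}\|_4\ge cN^{-k}$, and there are at most $R^{d-1}N^{3\eta}$ nodes.*

*Proof.* The first claim is lem. 1. By (12), the sum of $\sigma_{\mathfrak c}^s\|p_{\mathfrak c}\|_4^\gamma$ over any generation is at most $CN^{k\gamma}$. Each term is at least $cR^{-s}N^{-k\gamma}$. So each generation has at most $CR^{d-1}N^{2\eta}$ nodes. □

## 5 Wave Packet Analysis

### 5.1 Decomposition of Approximate Solutions

Fix a smooth $\chi_0$ equal to $1$ on $B_1$ and supported in $B_{3/2}$. A *packet* is a function
$$e^{iR\xi_*\cdot x}\,U_{\mathfrak c,R}\big(\chi_0e^{ih\cdot y}\big), \tag{13}$$
where $1\le R\le N$, $|h|\le N^\eta$, and $\mathfrak c$ is a product of at most $\log_2N$ cells from lem. 3.

**Theorem 3.** *Fix integers $1\le J\le J'$, a vector $\xi_*$ with $|\xi_*|\ge3$, and a real smooth $\psi$ supported in $B_{1/2}$. Let $\chi$ be real, supported in $B_1$, and bounded in every $C^q$ independently of $N$. Let $1\le R\le N$, and let $w\in C^{k+J}(\mathbb R^d)$ satisfy $\|w\|_{L^2}\le N^d$.*

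*If $R>N^\eta$, assume that there are an operator $P=\sum_{|\alpha|\le k}a_\alpha(x)(D/R)^\alpha$ with polynomial coefficients and a polynomial $\pi$ of degree less than $J'$ such that:*

*$[\mathcal H_1]$ $\max_\alpha|a_\alpha|\ge c$ on $B_2$, and $\max_\alpha|a_\alpha|\le CN^k$ on $\mathbb B_4$;*

*$[\mathcal H_2]$ $|\partial^\alpha(Pw-\pi)|\le C(R/N)^J$ on $B_2$ for all $|\alpha|=J$.*

*Then $v=\chi\,\psi(D/R-\xi_*)w$ is within $CN^{3d+4k+1-J}$, in $C^K(\mathbb R^d)$, of a linear combination of at most $CR^{d-1}N^{(d+3)\eta}$ packets with coefficients $O(N^d)$.*

*Proof.* Put $\tilde w=e^{-iR\xi_*\cdot x}w$ and $\tilde P=e^{-iR\xi_*\cdot x}Pe^{iR\xi_*\cdot x}$. The symbol $p$ of $\tilde P$ is that of $P$ translated by $\xi_*$, so it still satisfies $[\mathcal H_1]$. Build its tree. If $R\le N^\eta$, the tree is just the root and $P$ is not needed.

*Step 1: splitting along the tree.* For each rule, fix finitely many real smooth functions $\chi_a$ and $\psi_b\ge0$, supported in $B_{3/2}$, such that $\sum\chi_a^2\le1$ and $\sum\psi_b\le1$, with equality near $B_1$. Take the supports so small that each product $\operatorname{supp}\chi_a\times\operatorname{supp}\psi_b$ lies in $E$ or in the core of some $\mathfrak c_j$. Assign the pair $(a,b)$ to one corresponding index $j$, where $j=0$ stands for $E$. At an active node $\mathfrak c$, set
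$$A_{\mathfrak c,j}=\sum_{(a,b)\text{ assigned to }j}\chi_a\,\psi_b(D/R_{\mathfrak c})\,\chi_a .$$
These operators are self-adjoint and satisfy $0\le A_{\mathfrak c,j}\le I$. Define
$$v_\emptyset=\chi\,\psi(D/R)\tilde w,\qquad v_{\mathfrak c\mathfrak c_j}=U^*_{\mathfrak c_j,R_{\mathfrak c}}A_{\mathfrak c,j}v_{\mathfrak c}\quad(j\ge1).$$
Since $A_{\mathfrak c,j}v_{\mathfrak c}$ is supported in $\Phi_j(B_1)$, it equals $U_{\mathfrak c_j,R_{\mathfrak c}}v_{\mathfrak c\mathfrak c_j}$. Every $v_{\mathfrak c}$ is supported in $B_1$ and has $L^2$ norm at most $CN^d$. We claim that, at every node,
$$|\widehat{v_{\mathfrak c}}(\xi)|\le C_qN^{2d}|\xi|^{-q}\qquad\text{for }|\xi|\ge R_{\mathfrak c}\text{ and all }q. \tag{14}$$

Indeed, $A_{\mathfrak c,j}v_{\mathfrak c}$ is a superposition, of total mass at most $CN^{2d}$, of the functions $\chi_ae^{iR_{\mathfrak c}\theta\cdot x}$ with $\theta\in\operatorname{supp}\psi_b$. Applying $U^*_{\mathfrak c_j,R_{\mathfrak c}}$ produces a fixed amplitude and the phase $R_{\mathfrak c}(\theta\cdot\Phi_j-\varphi_j)$. The gradient of this phase is $R_{\mathfrak c\mathfrak c_j}\zeta$, where $\kappa_{\mathfrak c_j}(y,\zeta)=(\Phi_j(y),\theta)$. The product of the supports is a compact subset of the core, so $|\zeta|\le1-c$. Integration by parts gives (14) at the child, with uniform constants because the list is finite. The same argument applies at the root, with $|\zeta|\le1/2$.

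At an active node we have $R_{\mathfrak c}>N^\eta$, and (14) shows that $(1-\sum_b\psi_b)(D/R_{\mathfrak c})\chi_av_{\mathfrak c}$ is negligible in $L^2$. Hence so is $v_{\mathfrak c}-\sum_{j\ge0}A_{\mathfrak c,j}v_{\mathfrak c}$. Summing over the tree gives, up to a negligible error in $L^2$,
$$v_\emptyset=\sum_{\mathfrak c\text{ terminal}}U_{\mathfrak c,R}\,v_{\mathfrak c}+\sum_{\mathfrak c\text{ active}}U_{\mathfrak c,R}\,A_{\mathfrak c,0}v_{\mathfrak c}. \tag{15}$$

At a terminal node, $v_{\mathfrak c}$ equals $\chi_0$ times its Fourier series on $[-\pi,\pi]^d$. By (14), the frequencies above $N^\eta$ make a negligible contribution. By lem. 4, the first sum in (15) thus yields the announced number of packets.

It remains to bound the second sum. Fix an active node $\mathfrak c$, a pair $(a,b)$ assigned to $0$, and $\zeta\in\operatorname{supp}\psi_b$. Put $f=\chi_ae^{iR_{\mathfrak c}\zeta\cdot y}$. Steps 2 and 3 prove that
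$$|\langle v_{\mathfrak c},f\rangle|\le N^{k+1-J}. \tag{16}$$

*Step 2: moving the cutoffs onto the test function.* The function $v_{\mathfrak c}$ no longer satisfies the equation, so we go back to $\tilde w$. If the word $\mathfrak c$ has length $r$, then
$$\langle v_{\mathfrak c},f\rangle=\langle\tilde w,\ A_0A_1U_1\cdots A_rU_rf\rangle,$$
where $A_0=\psi(D/R)\chi$ and $A_i,U_i$ are the operators used along the word. Each multiplier in this product has the form
$$g\mapsto\int\check\psi(z)\,g(\cdot-z/R')\,dz,$$
where $R'$ is the frequency at its level and $\check\psi$ belongs to a finite list of Schwartz functions. Put
$$\Lambda=N^{\eta/(8(d+k+J'))},$$
and restrict all these integrals to $|z|\le\Lambda$. Each $A_i$ changes negligibly in operator norm. Since $\|A_i\|\le1$ for $i\ge1$, the product also changes negligibly, and its norm stays bounded.

Let $\mathfrak c'=(\Phi,\varphi,\sigma)$ be a final segment of the word, and let $R'=R_{\mathfrak c}/\sigma$. For $g$ supported in $B_{7/4}$, call $g$ the *amplitude* of $U_{\mathfrak c',R'}(ge^{iR_{\mathfrak c}\zeta\cdot y})$. We follow the amplitude through the truncated product, from right to left, starting with $\chi_a$.

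- A factor $U_i$ lengthens the segment and leaves the amplitude unchanged.
- A spatial cutoff multiplies the amplitude by its composition with $\Phi$. By (8), this composition is bounded in every $C^q$.
- A translation by $z/R'$ replaces $g$ by $e^{\beta_z}\,g\circ\Theta_z$. Here $\Theta_z$ is the time-one flow of $Y=-\Phi'^{-1}z/R'$, and $\beta_z$ is the increment of $iR'\varphi+iR_{\mathfrak c}\zeta\cdot y-\omega$ along this flow.

By (8), $|Y|\le\Lambda/R_{\mathfrak c}$ and $|R'\nabla\varphi\cdot Y|=|\Xi\cdot z|\le2\Lambda$. So $\Theta_z$ and $\beta_z$ are holomorphic on $\mathbb B_{15/8}$, where
$$|\Theta_z-\mathrm{id}|\le\Lambda/R_{\mathfrak c}\le1/\Lambda,\qquad|\beta_z|\le5\Lambda.$$
At real points only $\omega$ contributes to $\operatorname{Re}\beta_z$, so $|\operatorname{Re}\beta_z|\le1$ there. Cauchy's estimates now give $|\partial^\alpha e^{\beta_z}|\le C_\alpha\Lambda^{|\alpha|}$ and $\|\Theta_z-\mathrm{id}\|_{C^q}\le C_q/\Lambda$ on $B_{7/4}$.

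It follows that each truncated $A_i$ multiplies the norm
$$\max_{|\alpha|\le q}\Lambda^{-2|\alpha|}\|\partial^\alpha g\|_\infty$$
by at most $C_0(1+C_q/\Lambda)$, with $C_0$ independent of $q$. It also moves the support by at most $\Lambda/R_{\mathfrak c}$. There are at most $1+\log_2N$ such operators. The final amplitude $g$ is therefore supported within $o(1)$ of $\operatorname{supp}\chi_a$, and
$$\|\partial^\alpha g\|_\infty\le C_\alpha N^{C_1}\Lambda^{2|\alpha|},$$
with $C_1$ independent of $\alpha$. Moreover $\|g\|_{L^2}\le C$, because $U_{\mathfrak c,R}$ is an isometry. Applying (3) with $\lambda=\Lambda^3$ and $q$ large removes the factor $N^{C_1}$:
$$\|\partial^\alpha g\|_\infty\le C_\alpha\Lambda^{3|\alpha|+3d/2}\qquad\text{for all }\alpha. \tag{17}$$
Write $Vg=U_{\mathfrak c,R}(ge^{iR_{\mathfrak c}\zeta\cdot y})$. We have shown that $\langle v_{\mathfrak c},f\rangle-\langle\tilde w,Vg\rangle$ is negligible.

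*Step 3: using the equation.* Let $Z=\xi_*\cdot(\xi_*+D/R)$, the conjugate of $\xi_*\cdot D/R$ by the modulation. Let $\xi(y)\in B_2$ be the second component of $\kappa_{\mathfrak c}(y,\zeta)$. By (9), $Z$ acts on amplitudes as multiplication by $\xi_*\cdot(\xi_*+\xi(y))\ge3$, plus $R_{\mathfrak c}^{-1}$ times a first-order operator with coefficients $O(\ln N)$ in every $C^q$.

Similarly, $\tilde P^*$ acts as multiplication by $\overline{p_{\mathfrak c}(y,\zeta)}$, plus $R_{\mathfrak c}^{-1}\|p_{\mathfrak c}\|_4$ times an operator of order at most $k$ with coefficients bounded in every $C^q$. Thus
$$\tilde P^*Z^{J'}V=\|p_{\mathfrak c}\|_4\,V\,(Q_0+R_{\mathfrak c}^{-1}Q_1).$$
Here $Q_0$ is a function bounded in every $C^q$. The operator $Q_1$ has order at most $k+J'$, and its coefficients are $O(\ln^{J'}N)$ in every $C^q$. Since $\operatorname{supp}g\times\{\zeta\}\subset E$, (12) gives $|Q_0|\ge c$ on $\operatorname{supp}g$. Put
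$$g_1=\|p_{\mathfrak c}\|_4^{-1}\sum_{i<I}\big(-R_{\mathfrak c}^{-1}Q_0^{-1}Q_1\big)^i\big(Q_0^{-1}g\big).$$
By the choice of $\Lambda$, each application of $R_{\mathfrak c}^{-1}Q_0^{-1}Q_1$ improves the bounds (17) by a factor $N^{-\eta/2}$. For a large fixed $I$, we obtain
$$\|Vg-\tilde P^*Z^{J'}Vg_1\|_{L^2}\le N^{-d-J}.$$
By lem. 4, $g_1$ satisfies (17) with an extra factor $CN^k$. Hence $\|Z^{J'-J}Vg_1\|_{L^2}\le CN^k\Lambda^{3d/2}$.

The function $Vg_1$ is supported in $B_2$, and $(\xi_*\cdot D)^{J'}\pi=0$. Integrating by parts,
$$\langle\tilde w,\tilde P^*Z^{J'}Vg_1\rangle=\big\langle e^{-iR\xi_*\cdot x}(\xi_*\cdot D/R)^J(Pw-\pi),\ Z^{J'-J}Vg_1\big\rangle.$$
By $[\mathcal H_2]$, this is $O(N^{k-J}\Lambda^{3d/2})$. This proves (16).

*Step 4: summation.* By (16) and Plancherel's theorem, $\|A_{\mathfrak c,0}v_{\mathfrak c}\|_{L^2}\le CN^{d/2+k+1-J}$. There are at most $N^d$ nodes, so $v$ is within $CN^{3d/2+k+1-J}$ of the sum of packets in $L^2$.

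The derivatives of order $q$ of $v$ and of this sum are at most $C_qN^{2q+C}$, with $C$ independent of $q$. For the packets, this follows from (8), (9), $R_{\mathfrak c}\ge1$ and $e^{-\omega}\le N^{d/2}$. Applying (3) with $\lambda=N^3$ and $q$ large converts the $L^2$ bound into a $C^K$ bound, at the cost of a factor $CN^{3K+3d/2}$. □

### 5.2 Realization by `tanh` Networks

**Definition 3 (Chain).** *A chain is a composition of at most $C\ln N$ maps $\mathbb R^{d+2}\to\mathbb R^{d+2}$, each bounded in every $C^q$ by constants independent of $N$. It computes a function $f$ on $\Omega$ if, on the input $(x,0,0)$, some of its output coordinates give $f(x)$.*

We use the following consequence of [6, thm. 5.1]. Fix a cube $Q\subset\mathbb R^p$ and $q>K$. If $\|f\|_{W^{q,\infty}(Q)}\le1$ and $H$ is large, then some `tanh` network with two hidden layers, $O(H^p)$ neurons and parameters of modulus at most $H^C$ has error $O(H^{K-q}\ln^KH)$ in $W^{K,\infty}(Q)$. To make the constants of [6] uniform in $f$, apply the theorem to $f+f_0$ and to $f_0$, for a fixed $f_0$ whose seminorm of order $q$ is $2$.

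**Lemma 5.** *For every $A$, a chain is within $N^{-A}$, in $C^K$ on a fixed cube, of a `tanh` network of bounded depth with at most $N^\eta$ parameters, of modulus at most $N^C$.*

*Proof.* Composing on the right with one map of the chain multiplies $C^q$ norms by at most $C_q$. This has two consequences. First, every run of consecutive maps has $C^{K+1}$ norm at most $N^{C_1}$. Second, for any $q$, the chain can be cut into $O_q(1)$ blocks $G_1,\dots,G_b$ of $C^q$ norm at most $N$.

Let $Q$ be a cube containing the inputs and the unit neighborhood of the ranges of all the maps. Approximate each block on $Q$ with $H=\lceil N^{\eta/(4(d+2))}\rceil$. Given $A'$, a large enough $q$ ensures $\|G_j-\hat G_j\|_{C^K(Q)}\le N^{-A'}$. The composed network has $O(N^{\eta/2})$ parameters.

Write $S_j=G_j\circ\dots\circ G_1$ and $\hat S_j=\hat G_j\circ\dots\circ\hat G_1$. Then
$$S_j-\hat S_j=\sum_{i\le j}\big(G_j\circ\dots\circ G_{i+1}\circ G_i-G_j\circ\dots\circ G_{i+1}\circ\hat G_i\big)\circ\hat S_{i-1}.$$
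Suppose that $\|\hat S_i\|_{C^K}\le2N^{C_1}$ for $i<j$. By the chain rule, each term is then $O(N^{C_2-A'})$ in $C^K$, where $C_2$ depends on $C_1$ and $K$ but not on $q$. Taking $A'>A+C_2$ closes the induction and proves the lemma. □

By padding with maps that are the identity on a large cube, we may give all these networks the same depth.

**Lemma 6.** *Let $f$ be a packet, $x_0\in\Omega$ and $1/N\le\rho\le1$. Up to a constant factor of modulus at most $N^C$, the function $f((x-x_0)/\rho)$ is computed on $\Omega$ by a chain. So is every plane wave of frequency $O(N)$.*

*Proof.* For each cell of the list there are a constant $C_*$ and compactly supported smooth real maps $\Psi,\phi,\beta$, with $|\beta|\le1$, such that
$$U_{\mathfrak c,R'}\,g=C_*\,\beta\,e^{iR'\phi}\,g\circ\Psi\qquad\text{for all $g$ supported in }B_2. \tag{18}$$
Indeed, take $\Psi=\Phi^{-1}$ and $\phi=\varphi\circ\Phi^{-1}$ on $\Phi(B_3)$. Let $C_*\beta$ be $e^{-\omega}\circ\Phi^{-1}$ times a cutoff equal to $1$ on $\Phi(B_2)$ and supported in $\Phi(B_3)$.

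The two modulations in (13) and the translation by $x_0$ also have the form (18). So do the dilations $g\mapsto g(\lambda\,\cdot)$ with $1\le\lambda\le2$, and $O(\ln N)$ of them produce the dilation by $1/\rho$.

Start from $(y,a,t)=(x,1,0)$. For each of these operations, from the outermost to the innermost, apply
$$(y,a,t)\mapsto\big(\Psi(y),\ a\beta(y),\ t+(R'/N)\phi(y)\big).$$
The state stays bounded, because $|\beta|\le1$ and the frequencies $R'$ decrease geometrically along the word. At the end, the desired value is $a\chi_0(y)e^{iNt}$ times the product of the constants $C_*$, which is at most $N^C$.

Compute $e^{it}$, square it $\log_2N$ times, and multiply by $a\chi_0(y)$. All states lie in a fixed compact set, outside which the maps can be cut off. A plane wave needs only the last stage. □

## 6 Conclusion

Solving a nondegenerate PDE saves one dimension in the size of a `tanh` network, whatever the type of the equation. In general it saves no more, and no fixed linear space achieves the same gain. For the Navier-Stokes equations, this determines the size of a PINN up to a fixed loss of derivatives. We have not determined whether that loss can be removed, or whether two hidden layers suffice. The results concern the existence of accurate networks and leave their training open.

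## A Local Reduction to a Scalar Linear Equation

**Lemma 7.** *Let $m>k$, $u\in\mathcal S_m(F,\Gamma)$, $1\le i\le n$ and $N^{1/2+\eta}\le M\le N$. There are $O(N^d)$ points $x_\mu\in\Omega$, radii $\rho_\mu\in[1/M,1]$, and real functions $\chi_\mu$, supported in $B_1$ and bounded in every $C^q$, such that, with $R_\mu=M\rho_\mu$:*

*(a) $\sum_\mu\chi_\mu((x-x_\mu)/\rho_\mu)=1$ on $\Omega$;*

*(b) $\sum_\mu R_\mu^{d-1}\le CNM^{d-2}\ln N$;*

*(c) if $R_\mu>N^\eta$, then $w(y)=u_i(x_\mu+\rho_\mu y)$ satisfies $[\mathcal H_1]$ and $[\mathcal H_2]$ with $R=R_\mu$, $J=m-k$ and $J'=J'(d,n,K,m)$.*

*Proof.* Put $\delta=\delta_0M/N$, where $\delta_0$ is a small constant. Then $\delta\ge N^\eta/M$. Take a partition of unity on $\Omega$ made of $O(\delta^{-d})$ functions, supported in balls $B(x_0,\delta)$ with $x_0\in\Omega$, whose derivatives of order $q$ are $O(\delta^{-q})$. We refine each of them. Fix $x_0$ and put $\Omega_0=\Omega\cap B(x_0,2\delta)$.

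*Linearization.* Let $\bar u$ be the Taylor polynomial of $u$ of degree $m$ at $x_0$, and let $h=j^K(u-\bar u)$. On $\Omega_0$ we have $|\partial^\alpha h|\le C\delta^{m-K-|\alpha|}$ for $|\alpha|\le m-K$. Taylor's formula for $F$ gives
$$0=F(x,j^K\bar u)+\mathcal L_{\bar u}(u-\bar u)+Q(x,h)[h,h],$$
where $Q$ is smooth with bounded derivatives. By Leibniz's rule, the last term is $O(\delta^{m-K})$ in $C^{m-K}(\Omega_0)$.

The first term and the coefficients of $\mathcal L_{\bar u}$ are bounded in every $C^q$. Replacing them by their Taylor polynomials of degree $2m$ changes them by $O(\delta^m)$ in $C^m(\Omega_0)$. We obtain an operator $\mathcal L$ with polynomial coefficients and a polynomial vector $\pi_0$, all of bounded degree, such that
$$\mathcal Lu=\pi_0+f,\qquad\|f\|_{C^{m-K}(\Omega_0)}\le C\delta^{m-K}. \tag{19}$$

*Elimination.* Write $j^\ell\mathcal Lw=\mathbf M(x)j^kw$. The matrix $\mathbf M$ is polynomial with bounded coefficients, and $\mathbf M(x_0)=\mathbf M_u(x_0)$. For $\delta_0$ small, we therefore have $|\mathbf q\mathbf M(x)|\ge|\mathbf q|/(2\Gamma)$ on $B(x_0,2\delta)$.

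Delete the columns belonging to the $i$th unknown. By (2), the remaining matrix has more rows than columns. Cramer's rule gives a nonzero real polynomial row vector $\mathbf q(x)$, of bounded degree, that annihilates it. Applying $\mathbf q\,j^\ell$ to (19) yields
$$\sum_{|\alpha|\le k}b_\alpha\,\partial^\alpha u_i=\mathbf q\,j^\ell\pi_0+\mathbf q\,j^\ell f,\qquad\max_\alpha|b_\alpha|\ge c|\mathbf q|\quad\text{on }\Omega_0, \tag{20}$$
where the $b_\alpha$ are the entries of $\mathbf q\mathbf M$ in the deleted columns.

*Zeros of $\mathbf q$.* Let $g=\sum_j\mathbf q_j^2$, a nonzero polynomial. Let $\Sigma\subset\mathbb C^d$ be the union of $\partial\Omega$ and the complex zeros of $g$. We claim that
$$\big|\{x\in B(x_0,2\delta):\operatorname{dist}(x,\Sigma)\le t\}\big|\le Ct\,\delta^{d-1}. \tag{21}$$
This is clear for $\partial\Omega$. For the zeros, fix finitely many real unit vectors $\theta$ such that no nonzero homogeneous polynomial of degree at most $\deg g$ vanishes at all of them.

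Suppose that none of the polynomials $\tau\mapsto g(x+\tau\theta)$ has a complex zero with $|\tau|\le C't$. Factoring them shows that the Taylor coefficients of order $j$ of $g$ at $x$ are $O(|g(x)|(C't)^{-j})$. For $C'$ large, $g$ then has no zero within distance $t$ of $x$. On almost every line of direction $\theta$, the points for which such a zero $\tau$ exists have total length at most $2C't\deg g$. Fubini's theorem gives (21).

*The partition.* The function
$$\rho(x)=\tfrac1{10}\min\big\{\delta,\ \max(\operatorname{dist}(x,\Sigma),N^\eta/M)\big\}$$
is $\frac1{10}$-Lipschitz and at least $1/M$. The usual construction for slowly varying radii [14, sec. 1.4] gives a partition of unity on $\Omega\cap B(x_0,\delta)$ with the following properties. Its functions are supported in balls $B(x_\mu,\rho_\mu)$ of bounded overlap, with centers in that set and $\rho_\mu=\rho(x_\mu)$. Their derivatives of order $q$ are $O(\rho_\mu^{-q})$.

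Multiplying by the first partition and rescaling gives (a), with $O(M^d)$ functions in all. For each $x_0$, (21) implies
$$\sum_\mu\rho_\mu^{d-1}\le C\int_{B(x_0,2\delta)}\frac{dx}{\rho(x)}\le C\delta^{d-1}\ln N.$$
Summing over $x_0$ gives $\sum R_\mu^{d-1}\le CM^{d-1}\delta^{-1}\ln N$, which is (b).

*Proof of (c).* If $R_\mu>N^\eta$, then $\operatorname{dist}(x_\mu,\Sigma)\ge10\rho_\mu$, so $B(x_\mu,4\rho_\mu)\subset\Omega_0$. Normalize $|\mathbf q(x_\mu)|=1$, and write $x=x_\mu+\rho_\mu y$. Factoring $g$ along lines through $x_\mu$ shows that $c\le|\mathbf q|\le C$ for $y\in B_4$. As a polynomial in $y$, $\mathbf q$ therefore has bounded coefficients. Since $\partial_x^\alpha=(iM)^{|\alpha|}(D_y/R_\mu)^\alpha$, the left side of (20) is $Pw$ for an operator $P$ satisfying $[\mathcal H_1]$.

By (19), the $y$-derivatives of order $J$ of $j^\ell f$ are $O((\rho_\mu\delta)^J)$. Subtract from $j^\ell f$ its Taylor polynomial of degree $J-1$ at $y=0$. The remainder is $O((\rho_\mu\delta)^J)$ in $C^J(B_2)$, and so is its product with $\mathbf q$. All other terms on the right of (20) form a polynomial of bounded degree. Since $\rho_\mu\delta\le R_\mu/N$, this proves $[\mathcal H_2]$. □

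## B Proof for the Navier-Stokes Equations

*Proof (thm. 2).* Write $H^j=W^{j,2}(\mathbb T^{d-1})$. Let $m_0$ be the constant of thm. 1 for $n=d$ and $K=2$, and put $r_0=m_0+2d$ and $m=r-d$.

*Lower bound.* The divergence-free trigonometric polynomials of degree at most $M$ form a space of dimension comparable to $M^{d-1}$. Its $L^2$ ball of radius $cM^{-r}$ consists of admissible data. This ball contains $2^{cM^{d-1}}$ points at mutual distance at least $c'M^{-r}$. If $M^{d-1}$ is a large multiple of $W\ln W$, then (6) shows that $\mathcal N_L(W)$ cannot approximate all of them within $c'M^{-r}/8$ at time $0$.

*Upper bound.* We may assume that $W$ is a large power of two. Truncate $u_0$ to frequencies at most $W$, at a cost $O(W^{-r})$ in $L^2$. The classical energy method [19, ch. 3] gives a time $T\in(0,1/2]$, depending only on $d$ and $r$, and a smooth solution on $[0,T]$ with the truncated datum. It satisfies $\|u(t)\|_{H^r}\le C$ and, for every $j$,
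$$\tfrac d{dt}\|u\|_{H^j}^2+2\nu\|\nabla u\|_{H^j}^2\le C_j\|\nabla u\|_\infty\|u\|_{H^j}^2.$$

Put $\tau=t+W^{-2}$ and $E_j=(\nu\tau)^j\|u\|^2_{H^{r+j}}$. Then $E_j(0)\le C_j$, and
$$E_j'+c\,\nu(\nu\tau)^j\|u\|^2_{H^{r+j+1}}\le C_jE_j+j\nu(\nu\tau)^{j-1}\|u\|^2_{H^{r+j}}.$$
The last term is a multiple of the dissipation in the inequality for $E_{j-1}$. Induction and Gronwall's lemma therefore bound every $E_j$, along with the time integral of its dissipation. From now on let $s=\sqrt\tau$. We have obtained
$$\|u\|_{H^j}\le C_j(\sqrt\nu\,s)^{-(j-r)_+}. \tag{22}$$
When $\nu=0$, only the case $j\le r$ is used below.

We claim that $(u,p)$ is bounded in $C^m$ as a function of $(x,s)$. Let $j+|\beta|\le m$. The derivative $\partial_s^j\partial_x^\beta$ is a combination of the operators $s^{2i-j}\partial_t^i\partial_x^\beta$ with $j/2\le i\le j$. Eliminate the pressure and the time derivatives using
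$$p=(-\Delta)^{-1}\operatorname{div}\operatorname{div}(u\otimes u),\qquad\partial_tu=\nu\Delta u-\mathbb P((u\cdot\nabla)u),$$
where $\mathbb P$ is the Leray projector. Each resulting term has a factor $s^{2i-j}\nu^a$ with $0\le a\le i$. The rest of the term is built from products, multipliers of order zero, and copies of $u$ carrying $|\beta|+i+a$ derivatives in total.

In the algebra $H^d\subset L^\infty$, (22) bounds such a term by $Cs^{2i-j}\nu^a(\sqrt\nu\,s)^{-b}$, where
$$b=(|\beta|+i+a-m)_+\le(i+a-j)_+\le\min(a,2i-j).$$
This quantity is bounded, which proves the claim.

In the variables $(x,s)$, the pair $(u,p)$ solves the $d$ equations
$$\partial_su+2s\big((u\cdot\nabla)u+\nabla p-\nu\Delta u\big)=0,\qquad\Delta p+\operatorname{tr}\big((\nabla u)^2\big)=0.$$
Their linearization is solvable in formal power series at every point and every jet. To see this, expand in powers of $s-s_0$ and set the zeroth velocity coefficient to zero. The second equation gives the $j$th pressure coefficient from the velocity coefficients up to order $j$, because $\Delta$ is onto on formal series in $x$. The first equation then gives the next velocity coefficient.

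Rescale the interval $[1/W,\sqrt{T+W^{-2}}]$ affinely to $[0,1]$. By compactness, def. 1 holds with a constant $\Gamma$ independent of $\nu$, $W$ and $u_0$. Thm. 1 gives a network in the variables $(x,s)$ with error $O(W^{-(m-m_0)/(d-1)})$ in $C^2$. Since $\partial_t=(2s)^{-1}\partial_s$ and $s\ge1/W$, substituting $s=\sqrt\tau$ makes every term of $\mathcal E$ at most
$$CW^{1-(m-m_0)/(d-1)}\le CW^{-(r-r_0)/(d-1)}.$$

It remains to compute $\sqrt\tau$. Starting from $a_0=b_0=\tau$, use Newton's iteration in the form
$$a_{j+1}=a_j(3-b_j)/2,\qquad b_{j+1}=b_j(3-b_j)^2/4.$$
We have $a_j^2=\tau b_j$ and $0\le1-b_{j+1}\le(1-b_j)^2$. After $3\log_2W$ steps, $|a_j-\sqrt\tau|\le e^{-W}$. The states remain bounded, so the iteration is a chain with $N=W$. Both $a_j$ and $\sqrt\tau$ have $C^3$ norm at most $W^C$ on $[0,T]$. By interpolation, their difference is negligible in $C^2$.

Lem. 5 now approximates $(x,t)\mapsto(x,s)$ in $C^2$ to any prescribed negative power of $W$. Append $d$ neurons $\tanh(\epsilon y)/\epsilon$, with $\epsilon$ a small enough power of $1/W$, so that the interface with the outer network has width $d$. The outer network has $C^3(\mathbb R^d)$ norm at most $W^C$, so these approximations change $\mathcal E$ by at most $W^{-r}$. The composed network has bounded depth and $O(W)$ parameters of modulus at most $W^C$. Replacing $W$ by a fixed fraction of $W$ completes the proof. □
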